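# Unconditional Limits on the Succinctness of Probabilistic Knowledge-Based Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic knowledge-based programs (PKBPs) represent POMDP policies by branching on polynomial inequalities between probabilities. We prove two exponential lower bounds on their size, with no complexity assumption. First, we give a POMDP with 35 states and state-based rewards in which, at every horizon $H$, a reactive policy of polynomial size is optimal, while every optimal PKBP has size $\Omega(2^{H/4}/\sqrt H)$. Second, the degree of the inequalities induces a strict hierarchy. For each fixed $d$, there are POMDPs with $O(n)$ states and horizon $O(n)$ in which a single program of degree $d$ is optimal for all $n$, while optimal programs of lower degree have size $\Omega(2^{n/2}/\sqrt n)$. With state-based rewards at these horizons, the value lost by a program below these bounds may be exponentially small. In variants whose goal is a threshold on a probability, or whose horizon is exponential, programs of size at most $2^{n/3}$ from the weaker class lose almost all the value.

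## 1 Introduction

A policy for a partially observable Markov decision process (POMDP) must be written down before it can be inspected or run, and the length of the text depends heavily on the language. Lang and Zanuttini [2015] proposed *probabilistic knowledge-based programs* for this purpose. A PKBP is built from actions, conditionals and loops. Its conditions compare sums and products of probabilities in the current belief state.

They prove two succinctness results. By their Proposition 5.1, some small PKBPs have no small reactive equivalent, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. By their Proposition 5.2, α-vectors that are flat or given by decision trees translate into PKBPs of polynomial size. They describe PKBPs informally as never less succinct than the other representations.

This leaves two questions. Can every small reactive policy be matched by a small PKBP? And since the translation of α-vectors uses only linear conditions, do products add anything? For state-based rewards one might expect that they do not, because linear conditions always suffice to describe an optimal finite-horizon policy.

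We answer both questions unconditionally.

- **PKBPs do not dominate reactive policies.** In one of our problems, the optimal policy just repeats the $n$ bits it has heard. The smallest optimal PKBP has size $2^{n/2}$, up to factors polynomial in $n$.
- **Every additional degree saves an exponential.** For each $d$, there are problems in which a program of degree $d$ and size $O(d)$ is optimal, and optimal programs of lower degree are exponentially large. For $d\ge2$, so are optimal sets of α-vectors, however each vector is stored. The rewards are state-based, so no product occurs in the problem statement.

The bounds do not ask a PKBP to imitate a given policy. They apply to every PKBP that attains the optimal value. They also allow arbitrary constants, and arbitrary formulas inside probabilities, at no cost.

In our problems, the belief state determines the word that was observed, but stores it in the binary digits of a probability. A short polynomial changes sign too rarely to read those digits. The constructions therefore depend on conditions being evaluated exactly, as the semantics of PKBPs prescribes.

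Sections 2 and 3 give background and related work, and Section 4 defines the problems. We compare PKBPs with reactive policies in Section 5 and prove the hierarchy in Section 6. Section 7 obtains large gaps in value for ordinary reachability goals, at exponential horizons. Section 8 concludes.

## 2 Preliminaries

A POMDP has finite sets of states, actions and observations, an initial belief state $\mathbf b^0$, transition and observation probabilities, and a reward function $R$ on belief states. The belief state $\mathbf b^t$ is the distribution of the state at timestep $t$, given the history. The *value* of a policy at horizon $H$ is $\mathbb E\sum_{t=0}^H R(\mathbf b^t)$. The reward is *state-based* if $R(\mathbf b)$ is the expectation under $\mathbf b$ of a function of the state.

A representation of a policy is *reactive* if the next action can be computed from the history in time polynomial in the sizes of the POMDP and of the representation. A Boolean circuit that reads the history is an example.

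**Programs** An *atom* $P(\varphi)$ denotes the current probability of a propositional formula $\varphi$. *Expressions* are built from atoms and rational constants by sums and products. A *condition* is a Boolean combination of comparisons between expressions. A PKBP is built from actions by sequencing, **if** and **while**. Once it stops, it collects no further reward.

**Definition 1.** *The* size *of a PKBP is its number of symbols, where each atom and each constant counts as one symbol. Constants have* degree *0 and atoms have degree 1. A sum has the larger degree of its arguments, and a product has the sum of their degrees. The degree of a PKBP is the largest degree of its expressions.*

We prove the lower bounds in a more permissive model.

**Definition 2.** *A* controller *has $M$ memory states and $K$ expressions, called* tests. *At each timestep it chooses an action, or stops. The choice is an arbitrary function of the timestep, the memory state, and the signs ($-$, $0$ or $+$) of all the tests in the current belief state. The next memory state is an arbitrary function of the same data and of the observation received. The* total degree *$\Delta$ is the sum of the degrees of the tests.*

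A PKBP of size $s$ is a controller with $M\le s+1$, $K\le s$ and $\Delta\le s$. Its tests are the differences between the two sides of its comparisons. Its memory state is the position in the text of the last action executed, or the start of the text. Looping forever without acting counts as stopping.

A policy tree or finite-state controller with $k$ nodes has $M=k$ and $K=0$. A set of $k$ α-vectors has $M=1$ and at most $k^2$ tests $\mathbf b\cdot(\alpha-\alpha')$ of degree 1, whatever data structure holds the vectors.

## 3 Related Work

The succinctness of knowledge-based programs was studied by Lang and Zanuttini [2013] and Zanuttini *et al.* [2020] in the nonprobabilistic setting, and by Lang and Zanuttini [2015] in the probabilistic one. Their separations from general reactive policies rest on complexity assumptions and favour the programs. We know of no earlier unconditional exponential lower bound on the size of optimal PKBPs, and of no result on the role of their degree.

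Papadimitriou and Tsitsiklis [1987], Liberatore [2004] and Golowich *et al.* [2022] rule out short descriptions of optimal or near-optimal policies, again under complexity assumptions. Such results concern problems that are hard for reactive policies too. Unconditional lower bounds on the memory of controllers are known [Chatterjee *et al.*, 2010; van der Vegt *et al.*, 2023; Kutay *et al.*, 2026]. They do not apply to a program that can consult its belief state for free.

Several of our tools are classical. Storing a binary word in a probability goes back to Rabin [1963]. Multiplying probabilities by running independent copies is standard for probabilistic automata [Paz, 1971]. Eliciting a number through a squared error is the idea behind Brier's [1950] score. Counting sign changes is the basic method against algebraic decision trees [Steele and Yao, 1982]. Telgarsky [2016] plays it against iterated tent maps, as Propositions 5.1 and 5.4 do. The interpolation step in Proposition 6.2 is a crude form of the Remez inequality.

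The additional difficulty here is that a program acts on the belief state that it tests. Its thresholds can therefore move at every step, and they can implement a binary search.

## 4 Dictation Problems

In each of our problems, nature dictates a binary word, the agent writes an answer, and the answer is scored.

**Registers** A *register* is a hidden variable into which binary digits are written. Its *content* is the probability that it equals 1. We use two kinds.

- An *overwriting* register is Boolean and initially uniform. Writing a digit sets it to that digit with probability $1/2$, and otherwise leaves it unchanged. After the word $z=z_1\dots z_k$, its content is, in binary,
$$\operatorname{val}(z)=0.z_k\dots z_1 1 .$$
The map $\operatorname{val}$ is a bijection from words to the dyadic rationals in $(0,1)$.
- An *appending* register has values in $\{0,1,?\}$ and starts at $?$. Writing a digit changes $?$ to that digit with probability $1/2$. The values 0 and 1 never change. After $z$, its content is $0.z_1\dots z_k$, and it equals $?$ with probability $2^{-k}$.

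Different registers use independent coins. The name $X$ of a register also denotes the event $X=1$ and the indicator of that event.

**Dictation** The actions are $a_0$, $a_1$ and $\mathit{next}$. The observations are $0$, $1$ and $\bot$. The process starts in the phase $\mathit{listen}$, where the choice of action has no effect. At each step nature picks an observation. A digit is written into designated overwriting registers, and $\bot$ ends the phase. We write $w$ for the word of digits heard. There are two variants.

- In the variant with subscript $n$, a clock makes nature pick $n$ uniform digits and then $\bot$.
- In the variant with subscript $*$, there is no clock, and each observation has probability $1/3$.

In both variants, $w$ is uniform given its length. In the later phases, $a_i$ writes the digit $i$, $\mathit{next}$ ends the phase, and the observation is always $\bot$.

These rules give a joint law for the next state and the observation, hence a POMDP. The law of the observation does not depend on the registers. The agent therefore always knows the phase and the clock, and the registers are independent in its belief state.

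**Scoring** Ending the last phase erases all variables. From state $\sigma$, it leads to the state $\mathit{good}$ with probability $0.99-f(\sigma)/200$, and otherwise to $\mathit{bad}$. Here $f$ takes values in $[-2,2]$. Both states then lead to an absorbing state.

The expectation of $f$ just before scoring is the *error*. It will always be a sum of squares. A policy *succeeds on* $w$ if, after hearing $w$, it is scored within the horizon and has error 0. We consider two rewards.

- The *state reward* is 1 in $\mathit{good}$ and 0 elsewhere. A run is worth at most $0.99$, with equality exactly when it succeeds.
- The *threshold reward* is 1 if $P(\mathit{good})\ge0.99$ and 0 otherwise. The value of a policy is then its probability of success. Lang and Zanuttini [2015] give goals of this form as examples of belief-dependent rewards.

What a policy does after one word has no effect on the runs for other words. Hence, for either reward, **if success on a possible word $w$ is achievable within the horizon, every optimal policy succeeds on $w$.**

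**Definition 3.** *The problem* $\mathrm{Echo}$ *has four overwriting registers. Nature writes into $U_1,U_2$. In the single later phase, the agent writes into $V_1,V_2$. The score is $f=(U_1-V_1)(U_2-V_2)$.*

Let $u$ be the content of the $U_i$ and $v$ that of the $V_i$. By independence, the error is $(u-v)^2$. So the agent succeeds exactly when it repeats $w$. The problem $\mathrm{Echo}_*$ has $2\cdot16+3=35$ states. The problem $\mathrm{Echo}_n$ has $O(n)$ states, and we give it horizon $2n+2$.

**Example 4.1.** *The words $101$, $011$ and $111$ give $u=11/16$, $13/16$ and $15/16$. As $u$ increases, the first letter to be repeated alternates at every step.*

The second problem has a parameter $d\ge1$. Put
$$D=2d-1,\qquad L=2d+1 .$$

**Definition 4.** *In the problem* $\mathrm{Power}^d$*, nature writes into $2L$ overwriting registers $W_1,\dots,W_{2L}$. The step that emits $\bot$ first writes one more digit 1 into them. It then sets two Boolean variables*
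$$U_1=W_1\cdots W_L,\qquad U_2=W_{L+1}\cdots W_{2L},$$
*and resets all $W_i$ to 0. In a first writing phase, the agent writes into appending registers $V_1,V_2$. In a second one, it writes into appending registers $Y_1,\dots,Y_{2D}$. The score is*
$$f=(Y_1-U_1)(Y_2-U_2)+(V_1-Y_1\cdots Y_D)(V_2-Y_{D+1}\cdots Y_{2D}).$$

For $|w|=n$, put $m=n+2$ and $\ell=LDm$. Then $\operatorname{val}(w1)=x/2^m$ for an odd integer $x$ with $2^{m-1}<x<2^m$, and $x$ determines $w$. After listening, $U_1$ and $U_2$ are independent with content
$$u=(x/2^m)^L .$$

Let $v$ and $y$ be the contents of the $V_i$ and the $Y_i$. The two factors of each product in $f$ are independent, so the error is
$$(y-u)^2+(v-y^D)^2 .$$
The agent must therefore write $u^D=x^{LD}/2^\ell$ first and $u$ afterwards. The binary expansions of these numbers have exactly $\ell$ and $Lm$ digits. We give $\mathrm{Power}^d_n$ the horizon $n+3+\ell+Lm$. For fixed $d$, it has $O(n)$ states and horizon $O(n)$.

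## 5 Programs versus Reactive Policies

**Proposition 5.1.** *Let $n\ge1$. In $\mathrm{Echo}_n$ or $\mathrm{Echo}_*$, a controller with $M$ memory states and total degree at most $\Delta$, where $\Delta\ge1$, succeeds on a fraction at most*
$$3\sqrt{M\Delta n/2^n}$$
*of the words of length $n$.*

*Proof.* Suppose that the agent has heard a word of length $n$ and has written a word $z$. For fixed $z$, the probability of each state is a polynomial of degree at most 2 in $u$. A test of degree $e$ is thus a polynomial of degree at most $2e$ in $u$. Let $Z_z$ be the set of real roots of those tests that are not the zero polynomial. Then $|Z_z|\le2\Delta$.

Fix an integer $k$ with $0\le k\le n$. Cut $[0,1)$ into $2^k$ half-open intervals of equal length, and let $I(w)$ be the one containing $\operatorname{val}(w)$. This interval corresponds bijectively to the last $k$ letters of $w$. Call $w$ *clean* if
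$$I(w)\cap Z_{w_1\dots w_j}=\emptyset\qquad\text{for all }0\le j<n-k .$$
For uniform $w$, the interval $I(w)$ is uniform and independent of each of these prefixes. So $w$ is not clean with probability at most $2\Delta n2^{-k}$.

Let $w$ and $w'$ be clean words on which the controller succeeds. Suppose that $I(w)=I(w')$, and that the two runs enter the writing phase in the same memory state. We show by induction on $j\le n-k$ that the words have the same first $j$ letters, and that the runs have the same memory state after writing them.

Assume this for some $j<n-k$, and let $z$ be the common prefix. No point of $Z_z$ lies in $I(w)$, so each test has the same sign at $\operatorname{val}(w)$ and at $\operatorname{val}(w')$. The two runs therefore take the same action and move to the same memory state. Both succeed, so this action writes both $w_{j+1}$ and $w'_{j+1}$. This completes the induction.

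The last $k$ letters also agree, so $w=w'$. There are thus at most $M2^k$ clean words on which the controller succeeds, and the fraction of successes is at most
$$2\Delta n\,2^{-k}+M\,2^{k-n}.$$

We may assume $M\Delta n<2^n$, as the claim is otherwise trivial. Then $\rho=\sqrt{2\Delta n2^n/M}$ lies between $1$ and $\sqrt2\cdot2^n$. Choose $k\in\{0,\dots,n\}$ with $2^k$ within a factor $\sqrt2$ of $\rho$. The bound is then at most
$$\left(\sqrt2+\tfrac1{\sqrt2}\right)\sqrt{2M\Delta n/2^n}=3\sqrt{M\Delta n/2^n}.\qquad\square$$

The resulting exponent for PKBPs is exact.

**Proposition 5.2.** *For either reward, $\mathrm{Echo}_n$ has an optimal reactive policy of size polynomial in $n$. Every optimal PKBP has size at least $2^{n/2}/(3\sqrt n)-1$, and some optimal PKBP of degree 1 has size $O(n2^{n/2})$. Under the threshold reward, the optimal value is 1, and a PKBP of size $s$ has value at most $3(s+1)\sqrt n\,2^{-n/2}$.*

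*Proof.* The reactive policy copies its observations to its actions. The lower bounds follow from Proposition 5.1 with $M=s+1$ and $\Delta=s$.

For the upper bound, let $h=\lceil n/2\rceil$. Just after a digit is heard, the condition $P(U_1)>1/2$ tells which digit it was. A tree of nested conditionals of depth $h$ therefore identifies $w_1\dots w_h$ while these letters are dictated. Each leaf waits for the end of the dictation and writes its $h$ letters.

The branches then rejoin. A second tree, of depth $n-h$, compares $P(U_1)$ with multiples of $2^{h-n}$ and so identifies $w_{h+1}\dots w_n$. Each of its leaves writes these letters, and the program ends with $\mathit{next};\mathit{next}$. Each tree has $O(2^{n/2})$ leaves of size $O(n)$, and all constants have $O(n)$ bits. $\square$

The POMDP need not grow with the horizon.

**Proposition 5.3.** *Consider $\mathrm{Echo}_*$ with the state reward. At every horizon $H$, some reactive policy of size polynomial in $H$ is optimal, and every optimal PKBP has size $\Omega(2^{H/4}/\sqrt H)$. For the expected total reward at infinite horizon, repeating the word is optimal, and no PKBP is optimal.*

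*Proof.* Suppose that the dictation ends in time for the agent to write at most $j\ge0$ digits and still be scored. The contents it can produce are exactly the multiples of $2^{-j-1}$ in $(0,1)$. Being scored is worth at least $0.98$, so it is optimal to write the multiple nearest to $u$. This rule is computable in time polynomial in $H$, hence by a circuit of polynomial size.

Success is achievable on all words of length $n=\lfloor H/2\rfloor-1$. An optimal PKBP succeeds on all of them, and Proposition 5.1 gives the size bound.

At infinite horizon, the total reward is well defined because at most one timestep is rewarded. An optimal policy succeeds on all words, and Proposition 5.1 rules this out for any fixed PKBP. $\square$

Thus Proposition 5.2 of Lang and Zanuttini [2015] does not extend from α-vectors to reactive policies, even if only the value has to be preserved.

For state-based rewards and explicitly listed states, the reactive policy cannot be replaced here by a small finite-state controller. The reason is the usual policy-improvement argument [Hansen, 1998]. Let $\alpha_{q,t}$ give the expected reward of the controller from node $q$ and timestep $t$, for each state. At timestep $t$, take the action of a node that maximizes $\mathbf b\cdot\alpha_{q,t}$. This is a PKBP of degree 1, of size polynomial in the horizon and the numbers of nodes and states. By backward induction, its value from $\mathbf b$ at timestep $t$ is at least $\max_q\mathbf b\cdot\alpha_{q,t}$.

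Lang and Zanuttini mention that further operators could be admitted in expressions. This choice has an exponential effect on size.

**Proposition 5.4.** *If expressions may use absolute values, $\mathrm{Echo}_n$ has an optimal PKBP of size $O(n^3)$.*

*Proof.* Put $x_i=2\operatorname{val}(w_1\dots w_{n-i})-1$. For $i<n$, the sign $\sigma_i\in\{-1,1\}$ of $x_i$ reveals $w_{n-i}$, and $x_{i+1}=2x_i-\sigma_i$.

Define expressions $g_0=2P(U_1)-1$ and $g_{i+1}=2|g_i|-1$. After the dictation, induction gives $|g_i|=|x_i|$ and $g_{i+1}=\sigma_ix_{i+1}$. Hence the product $g_0g_1\cdots g_i$ has sign $\sigma_i$. It has size $O(n^2)$, and one such test per letter suffices. $\square$

## 6 The Degree Hierarchy

Let $G$ be the expression $P(U_1)\cdot P(U_1\wedge U_2)^{d-1}$, written out as a product. It has degree $d$, and after listening its value is $u^D$. Let $\pi_d$ be the following PKBP.

> **while** $P(\mathit{listen})>0$ **do** $\mathit{next}$;
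>
> **while** $P(V_1)<G$ **do** [ **if** $P(V_1)+\frac12P(V_1=\,?)\le G$ **then** $a_1$ **else** $a_0$ ];
>
> $\mathit{next}$;
>
> **while** $P(Y_1)<P(U_1)$ **do** [ **if** $P(Y_1)+\frac12P(Y_1=\,?)\le P(U_1)$ **then** $a_1$ **else** $a_0$ ];
>
> $\mathit{next}$; $\mathit{next}$

**Proposition 6.1.** *The program $\pi_d$ has degree $d$ and size $O(d)$. It succeeds on every word in $\mathrm{Power}^d_n$, for all $n$, and in $\mathrm{Power}^d_*$ at infinite horizon.*

*Proof.* After $j$ rounds of the second loop, $P(V_1=\,?)=2^{-j}$ and $v\le u^D<v+2^{-j}$. The loop therefore writes the binary expansion of $u^D$ and stops after $\ell$ digits. In the same way, the third loop writes the $Lm$ digits of $u$. The error is 0, and the number of steps up to scoring is $(n+1)+\ell+1+Lm+1$. $\square$

Tests of lower degree can follow the curve $v=u^D$ for a while. The next proof shows that they cannot follow it down to the last digits.

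**Proposition 6.2.** *Let $n\ge8d^2$. In $\mathrm{Power}^d_n$ or $\mathrm{Power}^d_*$, a controller with $M$ memory states and $K$ tests, all of degree less than $d$, succeeds on at most*
$$(M+1)\bigl(K(n+2)D^2+1\bigr)$$
*words of length $n$.*

*Proof.* On a successful run, the first writing phase begins with the $\ell$ digits of $u^D$. We examine the $m$ steps that write the last $m$ of these digits. At such a step, $j$ digits have been written, with $\ell-m\le j<\ell$, and
$$0\le u^D-v<2^{-j}\le2^{m-\ell}.\tag{1}$$

*Reduction to one variable.* Fix $j$ and a test. All variables other than $U_1,U_2,V_1,V_2$ have known values, which are the same for all words of length $n$. Each $V_i$ takes the values $1,?,0$ with probabilities $v$, $2^{-j}$ and $1-v-2^{-j}$. So every atom is a polynomial of degree at most 2 in each of $u$ and $v$. The test is then a polynomial $Q(u,v)$ of degree at most $2(d-1)=D-1$ in each variable.

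If $Q$ is the zero polynomial, its sign is the same on all runs and we ignore it. Otherwise, multiply it by a positive constant so that its largest coefficient has absolute value 1. Put
$$q(X)=Q(X,X^D).$$
The exponents $a+Db$, for $0\le a,b<D$, are pairwise distinct. Hence $q$ has the same coefficients as $Q$, and its degree is at most $D^2-1$.

On the unit square, $|\partial Q/\partial v|\le D^3$. By (1), on a successful run,
$$|Q(u,v)-q(u)|\le\varepsilon,\qquad\text{where }\varepsilon=D^3\,2^{m-\ell}.$$
Call a word *exceptional* for this test and this step if $|q(u)|\le\varepsilon$. On a successful word that is not exceptional, the test has the sign of $q(u)$.

*Few words are exceptional.* Distinct words give numbers $x/2^m$ in $(1/2,1)$ that differ by at least $2^{1-m}$. Their $L$-th powers differ by at least $\gamma=2^{-m-L}$.

Suppose that $D^2$ words were exceptional, with contents $u_1,\dots,u_{D^2}$. By Lagrange interpolation,
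$$q(X)=\sum_i q(u_i)\prod_{k\ne i}\frac{X-u_k}{u_i-u_k}.$$
Since $0<u_k<1$, every coefficient of $q$ would have absolute value at most
$$D^2\varepsilon\,(2/\gamma)^{D^2-1}=D^5\,2^{(D+3)(D^2-1)}\,2^{-2Dm}.$$
The equality uses $L=D+2$ and $\ell=LDm$. As $m>2D^2$, the right-hand side is less than 1. This contradicts the normalization. So each test has fewer than $D^2$ exceptional words at each step, and at most $KmD^2$ words are exceptional for some test and step.

*The other words.* The real roots of all the polynomials $q$, over all tests and all $m$ steps, cut the line into at most $KmD^2+1$ open intervals. For a word that is never exceptional, $u$ lies in one of these intervals.

Take two such words on which the controller succeeds. Suppose that their contents lie in the same interval, and that the two runs have the same memory state after $\ell-m$ digits. At each of the next $m$ steps, every test has the same sign in both runs. By induction, the runs write the same $m$ digits.

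These digits spell $x^{LD}\bmod2^m$. The odd residues modulo $2^m$ form a group of order $2^{m-1}$, and $LD$ is odd, so $x\mapsto x^{LD}$ permutes them. The two words thus have the same $x$, and are equal.

Hence the controller succeeds on at most $M(KmD^2+1)$ words that are never exceptional. Adding the exceptional words gives the claim. $\square$

For $d\ge2$, this trade-off between memory and tests is tight up to a factor $O(d^2n)$. Indeed, $2^h$ memory states can store the first $h$ letters of $w$, and $2^{n-h}$ thresholds on $P(U_1)$ reveal the others.

**Corollary 6.3.** *Fix $d\ge1$ and either reward.*

1. *In $\mathrm{Power}^d_n$, the program $\pi_d$ is optimal for all $n$. Every optimal PKBP of degree less than $d$ has size $\Omega(2^{n/2}/\sqrt n)$, and every optimal policy tree or finite-state controller has $\Omega(2^n)$ nodes.*
2. *If $d\ge2$, every optimal set of α-vectors for $\mathrm{Power}^d_n$ has $\Omega(2^{n/2}/\sqrt n)$ members.*
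3. *Under the threshold reward, $\pi_d$ has value 1 in $\mathrm{Power}^d_n$. A PKBP of size $s$ and degree less than $d$ has value $O(ns^2/2^n)$.*
4. *In the fixed POMDP $\mathrm{Power}^d_*$, for the expected total reward at infinite horizon, $\pi_d$ is optimal and no PKBP of lower degree is optimal.*

*Proof.* By Proposition 6.1, a policy is optimal exactly when it succeeds on all possible words. Apply Proposition 6.2 with the values of $M$ and $K$ given in Section 2. For item 4, let $n$ tend to infinity. $\square$

So the translation of α-vectors into PKBPs has no polynomial converse, even for programs of degree 2. This includes α-vectors stored as algebraic decision diagrams, since only their number matters.

## 7 Ordinary Goals

Under the state reward, a failure can cost very little. In $\mathrm{Echo}_n$ and $\mathrm{Power}^d_n$, a program of degree 1 can read the first $k\le n$ binary digits of $u$ with $2^k$ thresholds, and answer as if they were all of $u$. It then loses only $O(4^{-k})$. The threshold reward turns such small losses into large ones. Repetition does the same when the goal is simply a set of states.

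**Proposition 7.1.** *Fix $d\ge1$. For all large $n$, there is a factored POMDP of size polynomial in $n$, with a set of goal states and a horizon $2^{O(n)}$, such that:*

- *a PKBP of degree $d$ and size $O(d)$ reaches the goal with probability at least $1-2^{-n}$;*
- *every PKBP of degree less than $d$ and size at most $2^{n/3}$ reaches it with probability at most $2^{-n}$.*

*There is another such POMDP in which the first bound is achieved by a policy with $O(n)$ bits of memory and polynomial time per step, and the second holds for PKBPs of size at most $2^{n/3}$ and of any degree.*

*Proof.* Let $H=O(n)$ be the horizon of $\mathrm{Power}^d_n$. Put $\delta=4^{-H}/800$ and $N=n/\delta^2$. The new POMDP plays $N$ rounds of $\mathrm{Power}^d_n$. A round is won if it reaches $\mathit{good}$. It is lost if it reaches $\mathit{bad}$, or is not scored within $H$ steps. One further step reveals the outcome, counts it, and restarts the registers. The goal is to finish with at least $(0.99-\delta)N$ wins.

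The counters need $O(n)$ Boolean variables. Their transition model has linear size, since a higher bit flips exactly when the bit below it has just changed from 1 to 0. With suitable initial values, each counter reaches its target when its top bit flips.

The program **while** $\top$ **do** $\pi_d$ wins each round independently with probability $0.99$.

Now take a PKBP of lower degree and size at most $2^{n/3}$, and condition on the history before a round. The round and win counters are known, and they stay fixed during the round. Proposition 6.2 therefore applies to the round. For large $n$, the program fails on at least half of the words.

On a scored run, $u$, $u^D$, $v$ and $y$ are all multiples of $2^{-H}$. If $y\ne u$, the first square in the error is at least $4^{-H}$. If $y=u$ and $v\ne u^D$, the second one is. So a failing run wins with probability at most $0.99-4^{-H}/200$, and the round is won with conditional probability at most $0.99-2\delta$.

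The number of wins is thus stochastically dominated by a binomial variable with parameters $N$ and $0.99-2\delta$. Hoeffding's [1963] inequality bounds both deviation probabilities by $e^{-2\delta^2N}\le2^{-n}$.

For the last statement, repeat $\mathrm{Echo}_n$ instead and use Proposition 5.1. A nonzero error is again at least $4^{-H}$, and the successful policy stores only the current word. $\square$

## 8 Conclusion

Lang and Zanuttini showed that PKBPs can be much smaller than reactive policies if $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. We have shown, with no assumption, that optimal PKBPs can also be exponentially larger than optimal reactive policies, already for a fixed POMDP. Under their assumption, the two representations are therefore incomparable. The choice of arithmetic matters as well: each additional degree can save an exponential, and so can an absolute value.

Our method does not give a constant loss for bounded state-based rewards at polynomial horizons. It also leaves the exact size of optimal lower-degree PKBPs for $\mathrm{Power}^d_n$, with $d\ge2$, between $2^{n/2}$ and $2^n$, up to polynomial factors. Closing that gap would require an argument about the text of a program, since the bound is already tight for controllers.

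## References

[Brier, 1950] G. Brier. Verification of forecasts expressed in terms of probability. *Monthly Weather Review*, 78(1):1–3, 1950.

[Chatterjee *et al.*, 2010] K. Chatterjee, L. Doyen, and T. Henzinger. Qualitative analysis of partially-observable Markov decision processes. In *MFCS*, 2010.

[Golowich *et al.*, 2022] N. Golowich, A. Moitra, and D. Rohatgi. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735, 2022.

[Hansen, 1998] E. Hansen. Solving POMDPs by searching in policy space. In *UAI*, 1998.

[Hoeffding, 1963] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58(301):13–30, 1963.

[Kutay *et al.*, 2026] E. Kutay, A. Eryilmaz, and N. Shroff. Finite-memory control of POMDPs: Fundamental limits and efficient design. arXiv:2611.03414, 2026.

[Lang and Zanuttini, 2013] J. Lang and B. Zanuttini. Knowledge-based programs as plans: Succinctness and the complexity of plan existence. In *TARK*, 2013.

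[Lang and Zanuttini, 2015] J. Lang and B. Zanuttini. Probabilistic knowledge-based programs. In *IJCAI*, 2015.

[Liberatore, 2004] P. Liberatore. On polynomial sized MDP succinct policies. *JAIR*, 21:551–577, 2004.

[Papadimitriou and Tsitsiklis, 1987] C. Papadimitriou and J. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12(3):441–450, 1987.

[Paz, 1971] A. Paz. *Introduction to Probabilistic Automata*. Academic Press, 1971.

[Rabin, 1963] M. Rabin. Probabilistic automata. *Information and Control*, 6(3):230–245, 1963.

[Steele and Yao, 1982] J. M. Steele and A. Yao. Lower bounds for algebraic decision trees. *J. Algorithms*, 3(1):1–8, 1982.

[Telgarsky, 2016] M. Telgarsky. Benefits of depth in neural networks. In *COLT*, 2016.

[van der Vegt *et al.*, 2023] M. van der Vegt, N. Jansen, and S. Junges. Robust almost-sure reachability in multi-environment MDPs. In *TACAS*, 2023.

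[Zanuttini *et al.*, 2020] B. Zanuttini, J. Lang, A. Saffidine, and F. Schwarzentruber. Knowledge-based programs as succinct policies for partially observable domains. *AIJ*, 288:103365, 2020.
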